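\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Condition Number Bounds from the Reciprocal Coefficient for Overlapping Schwarz Preconditioners in a Multiscale Discontinuous Galerkin Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two level overlapping additive Schwarz methods for the piecewise linear, harmonically weighted discontinuous Galerkin discretization of a scalar elliptic problem with an elementwise constant coefficient $\alpha>0$. On a simply connected polygon, and with generous overlap, we bound the condition number by the energy of the coarse basis times the energy of a conforming basis for $1/\alpha$. No pointwise bound on $\alpha$ is used. A second estimate covers smaller overlaps. On uniform meshes of a square, for fixed penalty and relative overlap, one basis function per coarse node gives a bound by the contrast of the \emph{upscaled} coefficient. For a class of random media that includes isotropic log-normal fields with decaying covariance, this bound is independent of the law of the medium in the limit of fine microstructure. In three dimensions, for $\alpha\ge1$ and generous overlap, the energy of the basis bounds the condition number up to a factor $\log(H/h)$. With generous overlap, the deterministic bounds are sharp in the worst case among all coarse spaces with a bounded number of functions per coarse element.
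\end{abstract}

\section{Introduction}

In porous media flow the permeability $\alpha$ may vary over many orders of magnitude inside one coarse element. Two level Schwarz methods with a few multiscale basis functions per coarse element are inexpensive preconditioners for such problems. It is therefore of interest to know which features of $\alpha$ determine their condition number.

Graham, Lechner and Scheichl \cite{GLS} analyzed these methods for $\alpha\ge1$ with two indicators. The coarse indicator $\gamma(\alpha)$ is the largest energy of a coarse basis function. The partition indicator $\pi(\alpha)$ is the least value of $\max_i\delta^2\|\alpha|\nabla\chi_i|^2\|_{L^\infty}$ over partitions of unity $\{\chi_i\}$ subordinate to the subdomains, where $\delta$ is the overlap. Ma, Bj{\o}rstad, Rahman and Xu \cite{MBRX} treated the discontinuous Galerkin (DG) method with penalty parameter $\eta$. They added an indicator $\beta(\alpha)$ for the weighted jumps of the basis across coarse edges, and their bound is
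\begin{equation}\label{old}
\kappa(T)\lesssim\pi(\alpha)\max\big(\gamma(1),\beta(1)\big)\frac H\delta+\max\big(\gamma(\alpha),\eta\beta(\alpha)\big).
\end{equation}
The indicator $\gamma$ motivates energy minimizing bases \cite{VSG}, and the pair $\pi,\gamma$ is still used in recent analyses \cite{CHVH}.

Both $\pi(\alpha)$ and the normalization $\alpha\ge1$ are pointwise conditions, so a single thin channel or barrier can make \eqref{old} arbitrarily large. Yet in the log-normal experiment of \cite[Table 4]{MBRX} the condition number of the overlapping method only rises from $7.2$ to $16.8$ while the contrast rises from about $10^4$ to $10^{13}$. Other theories assume quasi-monotonicity \cite{PS,SVZ} or a Muckenhoupt condition on all scales \cite{CNOS}, or they enlarge the coarse space by eigenfunctions whose number depends on $\alpha$ \cite{GE,GenEO,EMR,FLS}.

We ask whether the pointwise conditions are needed at all. In the plane they are not. With an overlap of width $2H$ we prove, for every $\alpha>0$,
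\begin{equation}\label{new}
\kappa(T)\lesssim1+\gamma(1/\alpha)\,\max\big(\gamma(\alpha),\eta\beta(\alpha)\big),
\end{equation}
where $\gamma(1/\alpha)$ is the coarse indicator of the best conforming basis for the reciprocal coefficient. That basis is never computed. The right hand side is unchanged when $\alpha$ is multiplied by a constant. For $\alpha\ge1$ we have $\gamma(1/\alpha)\lesssim1$, so the first term of \eqref{old} can be deleted. Estimate \eqref{new} follows from Theorem \ref{main}, which is local and also covers small overlap. We draw four further conclusions.
\begin{itemize}
\item For the piecewise linear coarse space, $\kappa(T)$ is at most of order $H/\delta$ times a ratio of arithmetic to harmonic means of $\alpha$ on the single scale $\delta$ (Corollary \ref{cor}).
\item On uniform meshes of a square, a basis built from block flow problems gives $\kappa(T)\lesssim1+\eta\,\Theta H/\delta$, where $\Theta$ is the local contrast of the upscaled conductances (Theorem \ref{up}).
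\item For this basis and a stationary ergodic field with $\alpha$ and $1/\alpha$ integrable, either independent on the triangles or a pixel field whose law is invariant under quarter turns, $\limsup_{h\to0}\kappa(T)\lesssim\eta H/\delta$ almost surely. The constant does not depend on the law (Theorem \ref{rand}).
\item In three dimensions, with $\alpha\ge1$ and generous overlap, $\pi(\alpha)$ can be replaced by the energy of the basis at the cost of a factor $\log(H/h)$, and this factor is necessary (Theorem \ref{three} and Example \ref{wires}).
\end{itemize}

The closest precedent we know comes from regularity theory. Bella and Sch\"affner \cite[Lemma 1 and Proposition 1]{BS} show that integrability of $\alpha$ and $1/\alpha$ suffices for cutoff and local boundedness estimates in the plane, by arguing on well chosen circles. We replace the circles by level lines of a function of small energy in the reciprocal medium, using the duality of Keller \cite{Keller} and Duffin \cite{Duffin}. Armstrong and Kuusi \cite{AK} measure ellipticity by coarse-grained matrices on all smaller scales. Here one scale suffices. We also use the grain filter of mathematical morphology \cite{CM}, a Loewner type capacity estimate, cf.\ \cite{HK}, and the gluing of rectangle crossings familiar from percolation and applied to resistances in \cite{BDG}.

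Section 2 fixes the discretization. Section 3 contains the upper bounds. Section 4 gives examples, including the lower bounds.

\section{Problem Setting}

Let $\Omega$ be a simply connected polygon, and consider
\[
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
We use three nested, conforming, shape regular and quasi-uniform triangulations $\cT_H,\cT_\ell,\cT_h$. Their elements are denoted by $K,D,\tau$ and their largest diameters are $H\ge\ell\ge h$. The middle mesh sets the scale of the overlap and may coincide with either of the others. The coefficient has an arbitrary value $\alpha_\tau>0$ on each $\tau$. Constants hidden in $\lesssim$ and $\approx$ depend only on the mesh regularity and on the constant $C_0$ in \eqref{overlap}. They never depend on $\alpha,\eta,h,\ell$ or $H$.

Let $V^h$ be the space of discontinuous piecewise linear functions on $\cT_h$, and $S^h$ the subspace of continuous ones. On an edge $e$ between $\tau_+$ and $\tau_-$, with outward normals $n_\pm$, put
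\[
W_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad [u]=u_+n_++u_-n_-,\qquad
\{\alpha\nabla u\}=\tfrac12W_e(\nabla u_++\nabla u_-).
\]
On a boundary edge of $\tau$ put $W_e=\alpha_\tau$, $[u]=un$ and $\{\alpha\nabla u\}=\alpha_\tau\nabla u$. The bilinear form of \cite{CYZ,MBRX} is
\[
a_h(u,v)=\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v-\sum_e\int_e\big(\{\alpha\nabla u\}\cdot[v]+\{\alpha\nabla v\}\cdot[u]\big)+\eta\sum_e\frac{W_e}{h_e}\int_e[u]\cdot[v].
\]

We regard $u\in V^h$ as a function on a network. A \emph{node} is a pair $(\tau,y)$ with $y$ a vertex of $\tau$. There is also a \emph{ground} node $o$, where every function is zero. The \emph{links} and their conductances are as follows:
\begin{itemize}
\item two nodes of the same $\tau$ are linked with conductance $\alpha_\tau$;
\item $(\tau_+,y)$ and $(\tau_-,y)$, for $y$ on a common edge $e$, are linked with conductance $\eta W_e$;
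\item $(\tau,y)$ and $o$, for $y$ on a boundary edge $e$ of $\tau$, are linked with conductance $\eta W_e$.
\end{itemize}
Let $E(u)$ be the sum over all links of the conductance times the squared increment of $u$. For a union $G$ of fine elements, $E_G$ is the sum over the links with a node in $G$, and $E'_G$ omits the links to the ground. We write $E'=E'_\Omega$.

\begin{lem}\label{equiv}
There is $\eta_0\ge1$, depending only on the shape regularity, such that $a_h(u,u)\approx E(u)$ for all $\eta\ge\eta_0$ and $u\in V^h$.
\end{lem}
\begin{proof}
By scaling, $E(u)$ is equivalent to the sum of the first and last terms of $a_h(u,u)$. Since $W_e\le2\alpha_\pm$, the middle term is at most $C\eta^{-1/2}$ times this sum, cf.\ \cite{CYZ}.
\end{proof}
We assume $\eta\ge\eta_0$ throughout.

\section{The Schwarz methods}

Partition $\Omega$ into subdomains $\Omega_1,\dots,\Omega_N$ that are unions of coarse elements. Extend each $\Omega_i$ to a union $\Omega_i'$ of fine elements with
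\begin{equation}\label{overlap}
\{x\in\Omega:\operatorname{dist}(x,\Omega_i)<2\ell\}\subset\Omega_i'\subset\{x:\operatorname{dist}(x,\Omega_i)\le C_0\ell\}.
\end{equation}
Thus the overlap is $\delta\approx\ell$. The local space $V_i$ consists of the functions in $V^h$ that vanish outside $\Omega_i'$.

For a coarse vertex $p$, let $\omega_p$ be the closed union of the coarse elements containing $p$, and let $\omega_K=\bigcup_{p\in K}\omega_p$. A \emph{coarse basis} is a family $\phi_p\in V^h$, indexed by all coarse vertices, with these properties:
\begin{itemize}
\item $\phi_p=0$ outside $\omega_p$, and $\sum_p\phi_p=1$;
\item for $p\in K$, the trace of $\phi_p|_K$ on $\partial K$ lies in $[0,1]$ and vanishes on the side opposite to $p$.
\end{itemize}
The coarse space $V_0\subset V^h$ is any space that contains $\phi_p$ for all interior $p$. The spaces of \cite{MBRX} are included, with $\phi_p=\sum_K\phi_{p,K}$ and with linear or oscillatory boundary data.

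Let $T_i$ be the $a_h$-orthogonal projection onto $V_i$, and $T=T_0+\dots+T_N$. Each link meets boundedly many $\Omega_i'$, so $\lambda_{\max}(T)\approx1$. The standard formula for $\lambda_{\min}(T)$ \cite[Chapter 2]{TW} and Lemma \ref{equiv} give
\begin{equation}\label{split}
\kappa(T)\approx\max_{u\ne0}\frac{\cN(u)}{E(u)},\qquad
\cN(u)=\min\Big\{\sum_{i=0}^NE(u_i):u=\sum_{i=0}^Nu_i,\ u_i\in V_i\Big\}.
\end{equation}
Note that $\cN^{1/2}$ is a norm.

\subsection{Analysis}

For a vertex $z$ of $\cT_\ell$, let $S_z$ be the closed union of the elements of $\cT_\ell$ containing $z$. Let $B_z$ be the union of the fine elements contained in the closed disc of radius $2\ell$ about $z$. By \eqref{overlap}, each $B_z$ lies in some $\overline{\Omega_i'}$. We use three indicators, all of which are energies.

\medskip\noindent\textbf{Coarse indicator.} $\gamma_K=\max_{p\in K}E'_K(\phi_p)$. For the bases of \cite{MBRX}, the element links give $\gamma(\alpha)$ and the links across $\partial K$ give $\eta\beta(\alpha)$. Hence $\gamma_K\lesssim\max(\gamma(\alpha),\eta\beta(\alpha))$.

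\medskip\noindent\textbf{Partition indicator.} For any nonnegative $\chi_i\in V_i$ with $\sum_i\chi_i=1$, put $\pi_K=\max_{D\subset K}\sum_iE'_D(\chi_i)$. The $\chi_i$ enter only the analysis.

\medskip\noindent\textbf{Reciprocal indicator.} $\sigma_K=\max_{z\in\omega_K}\sigma_z$, where
\[
\sigma_z=\min\Big\{\int_\Omega\alpha^{-1}|\nabla\theta|^2:\ \theta\in S^h,\ \theta=1\text{ on }S_z,\ \theta=0\text{ outside }B_z\Big\}.
\]
The sum of the $\cT_\ell$ hat functions of the vertices of $S_z$ is admissible here.

\medskip
Our first lemma moves the narrow peaks and pits of a function into the local spaces. Call a set of nodes \emph{long} if it is connected and either contains $o$ or is contained in no $B_z$. A connected set containing a long set is long.

\begin{lem}\label{filter}
For every $u\in V^h$ there is $v\in V^h$ such that:
\begin{enumerate}
\item[(i)] $\cN(u-v)\le4E(u)$;
\item[(ii)] on each link, the increment of $v$ is at most that of $u$ in absolute value;
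\item[(iii)] each node $x$ belongs to a long set on which $v\ge v(x)$, and to a long set on which $v\le v(x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Define
\[
u^-(x)=\max\{\min\nolimits_Cu:\ C\text{ long},\ x\in C\}.
\]
Then $u^-\le u$ and $u^-(o)=0$. On a set $C$ attaining this maximum we have $u^-\ge u^-(x)$.

Let $x,x'$ be linked. Adding $x$ to an optimal set for $x'$ gives $u^-(x)\ge\min(u(x),u^-(x'))$. Therefore
\begin{equation}\label{dich}
u^-(x)<u^-(x')\quad\Longrightarrow\quad u^-(x)=u(x).
\end{equation}
In that case $0<u^-(x')-u^-(x)\le u(x')-u(x)$. So on every link, the increments of both $u^-$ and $u-u^-$ are at most that of $u$ in absolute value.

Let $P$ be a connected component of $\{u>u^-\}$. By \eqref{dich}, $u^-$ is constant on $P$. Since $\min_Pu$ exceeds this constant, $P$ is not long, and so it lies in some $B_z$. Distinct components are not linked. Assigning each to a local space gives $\cN(u-u^-)\le E(u-u^-)\le E(u)$.

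Put $w=u^-$ and $v=-(-w)^-\ge w$. Applying the above to $u$ and to $-w$ proves (i), (ii) and the second half of (iii).

If $v(x)=w(x)$, the optimal set for $u^-(x)$ proves the first half of (iii). Otherwise $x$ lies in a component $P$ of $\{v>w\}$, and $v$ is constant on $P$. Since $o\notin P$, some $x'\in P$ is linked to a node $y\notin P$. Then $v(y)=w(y)$, and \eqref{dich} for $-w$ gives $v(y)\ge v(x')=v(x)$. The union of $P$ and the optimal set for $u^-(y)$ is long, and $v\ge v(x)$ on it.
\end{proof}

Let $\osc_zv$ be the oscillation of $v$ over the nodes of the fine elements in $S_z$. If $z\in\partial\Omega$, we count $o$ among these nodes. The next lemma is where planarity enters.

\begin{lem}\label{osc}
If $v$ has property (iii) of Lemma \ref{filter}, then $(\osc_zv)^2\lesssim\sigma_zE_{B_z}(v)$.
\end{lem}
\begin{proof}
Let $M_+$ and $M_-$ be the extreme values of $v$ on the nodes of $S_z$. Choose long sets $C_\pm$ through these nodes with $v\ge M_+$ on $C_+$ and $v\le M_-$ on $C_-$.

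Join a new vertex $\infty$ to all boundary vertices of $\cT_h$. This gives a triangulation of the sphere. The new triangles represent the ground, and $v=0$ on them. Let $\theta$ attain $\sigma_z$, and put $\theta(\infty)=0$.

Fix $t\in(0,1)$. Let $U$ be the component of the vertex set $\{\theta>t\}$ that contains the vertices in $S_z$. Let $Y$ be the component of the complement of $U$ that contains $\infty$, and let $X$ be the complement of $Y$. Both $X$ and $Y$ are connected. By planar duality, the edges between $X$ and $Y$ are those crossed by one cycle $Z_t$ of triangles. Each of these edges has one end in $U$ and one end with $\theta\le t$.

A fine triangle outside $B_z$ has all its vertices in $Y$. To see this, take a point of it outside the disc, and follow the ray pointing away from $z$ until it first meets $\partial\Omega$. The function $\theta$ vanishes on all triangles met on the way, and their vertices connect the given triangle to $\infty$.

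The triangles represented in $C_+$, including all new ones if $o\in C_+$, are connected through edges. One of them has a vertex in $X$, and one has a vertex in $Y$. Hence one has vertices in both sets, that is, it lies on $Z_t$. The same holds for $C_-$. Walking along $Z_t$ gives
\[
M_+-M_-\le\sum_{\tau\in Z_t}\osc_\tau v+\sum_{e\text{ crossed by }Z_t}\max_e|[v]| ,
\]
where only triangles and edges of $\cT_h$ contribute. A triangle $\tau$ occurs only for $t$ in an interval of length $\osc_\tau\theta$, and likewise for an edge. Integrating over $t$ and using the Cauchy--Schwarz inequality, we get
\[
(M_+-M_-)^2\lesssim\Big(\sum_\tau\frac{(\osc_\tau\theta)^2}{\alpha_\tau}+\sum_e\frac{(\osc_e\theta)^2}{W_e}\Big)E_{B_z}(v).
\]
For an interior edge $1/W_e=(1/\alpha_++1/\alpha_-)/2$, and for a boundary edge $1/W_e=1/\alpha_\tau$. The first factor is therefore $\lesssim\int\alpha^{-1}|\nabla\theta|^2=\sigma_z$.
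\end{proof}

We state the decomposition for dimension $d=2$ or $3$, so that it can be used again in Section \ref{s3d}.

\begin{lem}\label{dec}
With $v$ as in Lemma \ref{filter},
\[
\cN(u)\lesssim E(u)+\sum_K\Big(\pi_K\frac H\ell+\gamma_K\Big(\frac\ell H\Big)^{d-2}\Big)O_K,\qquad O_K=\sum_{z\in\omega_K}(\osc_zv)^2 .
\]
\end{lem}
\begin{proof}
Let $\tilde v\in H^1_0(\Omega)$ be piecewise linear on $\cT_\ell$. At an interior vertex $z$, let $\tilde v(z)$ be any nodal value of $v$ in $S_z$. Then $|v-\tilde v(z)|\le\osc_zv$ on every $D$ with vertex $z$, for boundary vertices as well. Hence $|\tilde v|^2_{H^1(\omega_K)}\lesssim\ell^{d-2}O_K$.

Let $c_p$ be the mean of $\tilde v$ on $\omega_p$ for interior $p$, and let $c_p=0$ for $p\in\partial\Omega$. The Poincar\'e and Friedrichs inequalities give, for $p,q\in K$,
\begin{equation}\label{poinc}
\|\tilde v-c_p\|^2_{L^2(K)}\lesssim H^2\ell^{d-2}O_K,\qquad|c_p-c_q|^2\lesssim(\ell/H)^{d-2}O_K .
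\end{equation}

The basis need not be nonnegative inside $K$, so we define nodewise
\[
\hat\phi_p=\phi_p^+\Big/\sum_q\phi_q^+ .
\]
The denominator is at least one, and the traces on the coarse edges do not change. The map $(\phi_p)\mapsto(\hat\phi_p)$ is Lipschitz, so $E'_K(\hat\phi_p)\lesssim\gamma_K$.

Put $u_0=\sum c_p\phi_p\in V_0$ and $\hat u_0=\sum c_p\hat\phi_p$. Both have zero trace on $\partial\Omega$. On the links counted in $E'_K$, only the basis functions of the vertices of $K$ are nonzero, and they sum to one. Thus \eqref{poinc} gives
\begin{equation}\label{coarse}
E(u_0)+E(\hat u_0)\lesssim\sum_K\gamma_K(\ell/H)^{d-2}O_K .
\end{equation}
The function $\hat u_0-u_0$ has zero trace on each $\partial K$. Splitting it over the $\Omega_i$ shows that $\cN(\hat u_0-u_0)\le E(\hat u_0-u_0)$.

Put $w=v-\hat u_0$, and let $w_i\in V_i$ be the nodewise product $\chi_iw$. The product rule on each link and $\sum_i\chi_i^2\le1$ give
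\begin{equation}\label{prod}
\sum_iE(w_i)\le2E(w)+2\sum_D\max_D|w|^2\sum_iE'_D(\chi_i).
\end{equation}
By \eqref{overlap}, an element $D\subset K$ contributes only if it lies in a layer $L_K$ of width $O(\ell)$ along $\partial K$. On $K$, the function $\hat u_0$ is a convex combination of the $c_p$ with $p\in K$. So an inverse inequality gives
\[
\max_D|w|^2\lesssim\sum_{z\in D}(\osc_zv)^2+\ell^{-d}\sum_{p\in K}\|\tilde v-c_p\|^2_{L^2(D)} .
\]
We now use the boundary layer inequality \cite[Chapter 3]{TW},
\[
\|g\|^2_{L^2(L_K)}\lesssim(\ell/H)\|g\|^2_{L^2(K)}+\ell H|g|^2_{H^1(K)} .
\]
Together with \eqref{poinc}, it yields $\sum_{D\subset L_K}\max_D|w|^2\lesssim(H/\ell)O_K$. Finally,
\[
u=(u-v)+u_0+(\hat u_0-u_0)+\sum_iw_i ,
\]
and the claim follows from Lemma \ref{filter}, \eqref{coarse} and \eqref{prod}.
\end{proof}

\begin{thm}\label{main}
Let $\Omega$ be a simply connected polygon, and let \eqref{overlap} hold. For every elementwise constant $\alpha>0$, every coarse basis and every partition of unity,
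\[
\kappa(T)\lesssim1+\max_K\ \sigma_K\Big(\pi_K\frac H\ell+\gamma_K\Big).
\]
If $\ell=H$, then $\kappa(T)\lesssim1+\max_K\sigma_K\gamma_K$.
\end{thm}
\begin{proof}
Lemmas \ref{filter} and \ref{osc} give $O_K\lesssim\sigma_K\sum_{z\in\omega_K}E_{B_z}(u)$. Each link occurs boundedly often in the sum over $K$ and $z$. The first bound now follows from Lemma \ref{dec} and \eqref{split}.

If $\ell=H$, assign each $p$ to one subdomain whose closure contains it. Let $\chi_i$ be the sum of the $\hat\phi_p$ assigned to $\Omega_i$. Then $\chi_i\in V_i$ and $\pi_K\lesssim\gamma_K$.
\end{proof}

\subsection{Upper bounds for the indicators}

Let $\gamma(1/\alpha)$ be the least value of $\max_{p,K}\int_K\alpha^{-1}|\nabla\vartheta_p|^2$ over all continuous coarse bases $\{\vartheta_p\}$. Write $\langle g\rangle_G$ for the mean of $g$ on $G$.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{main}:
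\begin{enumerate}
\item[(i)] If $\ell=H$, then \eqref{new} holds for the coarse spaces of \cite{MBRX}.
\item[(ii)] If $\alpha\ge1$, then $\kappa(T)\lesssim1+\pi(\alpha)H/\delta+\max_K\gamma_K$. If also $\ell=H$, the term with $\pi(\alpha)$ can be omitted.
\item[(iii)] For the piecewise linear basis, and for the multiscale basis with linear boundary data,
\[
\kappa(T)\lesssim\frac H\ell\,\max_K\Big(\max_{D\subset K}\langle\alpha\rangle_D\Big)\Big(\max_{z\in\omega_K}\langle1/\alpha\rangle_{B_z}\Big).
\]
\end{enumerate}
\end{cor}
\begin{proof}
For (i), the function $\theta=\sum_{p\in S_z}\vartheta_p$ is admissible in $\sigma_z$, so $\sigma_z\lesssim\gamma(1/\alpha)$.

In general, the hat functions of $\cT_\ell$ give $\sigma_z\lesssim\langle1/\alpha\rangle_{B_z}$. In (ii) this is at most one. Interpolating in $S^h$ a partition of unity that nearly attains $\pi(\alpha)$ gives $\pi_K\lesssim\pi(\alpha)$.

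In (iii), take the $\chi_i$ to be sums of hat functions of $\cT_\ell$. Then $\pi_K\lesssim\max_{D\subset K}\langle\alpha\rangle_D$. Both bases are continuous, and harmonic extension lowers the energy, so $\gamma_K\lesssim\langle\alpha\rangle_K$. The product of means is $\gtrsim1$ by the Cauchy--Schwarz inequality, which absorbs the additive constant.
\end{proof}

\begin{rem}
Suppose that $\ell=H$, that the subdomains have diameter $O(H)$, and that $H$ is small. Let $\alpha=H/h$ on one row of fine elements crossing $\Omega$, and $\alpha=1$ elsewhere. Some $\chi_i$ must change by a fixed amount along this row within a distance $O(H)$. Hence $\pi(\alpha)\gtrsim H/h$, whereas (iii) gives $\kappa(T)\lesssim1$.
\end{rem}

\begin{rem}
If the $\phi_p$ and $\chi_i$ are continuous, the bound of Theorem \ref{main} does not involve $\eta$. Let $V_0$ be spanned by the interior $\phi_p$, fix $u\in S^h\cap H^1_0(\Omega)$, and let $\eta\to\infty$. The optimal splittings in \eqref{split} stay bounded and their jumps tend to zero. A limit point is a conforming splitting with the same bound. So the theorem also holds for the conforming method of \cite{GLS} with these subdomains.
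\end{rem}

\subsection{Basis functions from upscaling}

We now let $\Omega=(0,1)^2$. All three meshes are \emph{uniform}, that is, square grids cut along the diagonals of direction $(1,1)$. Divide each square of $\cT_\ell$ into $10\times10$ \emph{blocks} of side $b$. We assume that the blocks are unions of fine elements. Let $\mathcal R$ be the set of rectangles in $\Omega$ formed by three blocks in a row or in a column.

For $R\in\mathcal R$, consider numbers $g_\tau$ and $g_e$ on its triangles and edges, with the energy
\begin{equation}\label{tpfa}
\sum_{\tau\subset R}\sum_{e\subset\partial\tau}2\alpha_\tau(g_\tau-g_e)^2 .
\end{equation}
Minimizing over $g_e$ on an interior edge leaves $W_e(g_{\tau_+}-g_{\tau_-})^2$, so this is a two point flux scheme. Let $k_\perp(R)$ be the least energy with $g_e=0$ on one long side and $g_e=1$ on the other. Let $k_\parallel(R)$ be the least energy with these values on the short sides instead. These are the upscaled conductances across and along $R$. Both are $\approx1$ when $\alpha=1$. The \emph{upscaled contrast} is
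\[
\Theta=\max_K\frac{k_K^+}{k_K^-},\qquad k_K^+=\max k_\perp(R),\qquad k_K^-=\min k_\parallel(R),
\]
where $R$ ranges over the rectangles within distance $3H$ of $K$.

By Thomson's principle, $1/k_\parallel(R)$ is the least energy of a unit flow between the short sides. Such flows are exactly the increments along the edges of stream functions $\theta$ on the vertices, with $\theta=0$ on one long side and $\theta=1$ on the other. Hence, cf.\ \cite{Duffin},
\begin{equation}\label{dual}
\frac1{k_\parallel(R)}=\min_\theta\sum_{\tau\subset R}\sum_{e\subset\partial\tau}\frac{(\osc_e\theta)^2}{2\alpha_\tau}\approx\min_\theta\int_R\alpha^{-1}|\nabla\theta|^2 .
\end{equation}

We build the basis from the minimizers for $k_\perp$, which take values in $[0,1]$. For a block $Q$, let $3Q$ be the concentric square of side $3b$. The frame $3Q\setminus Q$ is covered by four $b\times3b$ strips. For each strip that meets $\Omega$, choose $R\in\mathcal R$ parallel to it and containing its part in $\Omega$. Take the minimizer for $k_\perp(R)$ that is $0$ on the outer long side. Restrict it to the strip and extend it by $1$ to the rest of $3Q\cap\Omega$.

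Let $\rho_Q$ be the minimum of these functions, extended by zero outside $3Q$. We regard it as an elementwise constant member of $V^h$. Choose a vertex $z(Q)$ of $\cT_\ell$ whose hat function is at least $1/3$ at the center of $Q$. With $\phi_p^L$ the hat functions of $\cT_H$, define
\begin{equation}\label{basis}
\zeta_Q=\rho_Q\Big/\sum_{Q'}\rho_{Q'},\qquad\phi_p=\sum_Q\phi_p^L(z(Q))\,\zeta_Q .
\end{equation}
This needs one local flow problem per rectangle and no eigenvalue problem.

\begin{thm}\label{up}
On uniform meshes of the unit square, \eqref{basis} is a coarse basis, and for every $\alpha>0$,
\[
\kappa(T)\lesssim1+\eta\,\Theta\,H/\ell .
\]
\end{thm}
\begin{proof}
We have $\rho_Q=1$ on $Q$, and the edge values of $\rho_Q$ vanish on $\partial(3Q)\cap\Omega$. The squared increment of a minimum or maximum of functions is at most the sum of their squared increments. Hence $E'(\rho_Q)$ is at most $2\eta$ times the sum of four values of $k_\perp$. The denominator in \eqref{basis} is at least one and has at most nine nonzero terms at any node. Therefore $E'(\zeta_Q)\lesssim\eta k_K^+$ for every $Q$ such that $3Q$ meets $K$.

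A hat function of $\cT_\ell$ differs on $3Q\cap\Omega$ by at most $3/10$ from its value at the center. So the hat function of $z(Q)$ is positive on the closure of $3Q\cap\Omega$. If $\phi_p^L(z(Q))>0$, then $\phi^L_p$ is positive there too. Thus $\phi_p$ vanishes on every fine element that touches $\{\phi^L_p=0\}$. Also $\phi_p\ge0$ and $\sum_p\phi_p=1$, so $\{\phi_p\}$ is a coarse basis.

On any link only boundedly many $\zeta_Q$ are nonzero. They sum to one, and their coefficients in $\phi_p$ differ by $O(\ell/H)$. There are $O((H/\ell)^2)$ squares $3Q$ meeting $K$, so $\gamma_K\lesssim\eta k_K^+$.

Assign each vertex $z$ to one subdomain whose closure contains it. Let $\chi_i$ be the sum of the $\zeta_Q$ with $z(Q)$ assigned to $\Omega_i$. Then $\chi_i\in V_i$ and $\pi_K\lesssim\eta k_K^+$.

Finally, repeat the construction of $\rho_Q$ with the minimizers of the sum in \eqref{dual}. This gives $\theta_Q\in S^h$ with values in $[0,1]$, equal to $1$ on $Q$ and to $0$ outside $3Q$. The nodewise maximum of the $\theta_Q$ over the boundedly many blocks meeting $S_z$ is admissible in $\sigma_z$. Hence $\sigma_K\lesssim1/k_K^-$, and Theorem \ref{main} applies.
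\end{proof}

\subsection{Random coefficients}

Let $\alpha$ be a positive random field on the triangles of the infinite uniform mesh with vertex set $\mathbb Z^2$. Assume that it is stationary and ergodic under $\mathbb Z^2$, and that $\EE(\alpha_\tau+1/\alpha_\tau)<\infty$ for all $\tau$. Scale the mesh by $1/n$ to obtain $\cT_h$, keeping $H$ and $\ell$ fixed and $nb$ an integer. For $\xi\in\mathbb R^2$, put
\begin{equation}\label{hom}
\xi\cdot B\xi=\inf_f\EE\sum_{e}W_e^{-1}\big(\xi\cdot e+f(e)-f(0)\big)^2 .
\end{equation}
Here $e$ runs over the edges $(1,0),(0,1),(1,1)$ at the origin, and $f$ over the bounded stationary fields on the vertices. This is the usual homogenized matrix \cite{JKO} of the network with conductances $1/W_e$.

\begin{thm}\label{rand}
Under these assumptions $B$ is positive definite. For the basis \eqref{basis}, almost surely,
\[
\limsup_{n\to\infty}\kappa(T)\lesssim\eta\,\frac H\ell\,\frac{\lambda_{\max}(B)}{\lambda_{\min}(B)} .
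\]
The last ratio is at most $3$ in each of the following cases:
\begin{enumerate}
\item[(a)] the $\alpha_\tau$ are independent and identically distributed;
\item[(b)] $\alpha$ is constant on each fine square, and its law is invariant under a quarter turn.
\end{enumerate}
\end{thm}
\begin{proof}
Both $W_e$ and $1/W_e$ are integrable. Hence the Hilbert space of stationary edge fields with squared norm $\EE\sum_eF_e^2/W_e$ embeds in $L^1$. Let $F$ be the element of least norm in the closure of the fields in \eqref{hom}. It is curl free and $\EE F_e=\xi\cdot e$. In particular $B$ is positive definite. Moreover, $F$ consists of the increments of a vertex function with mean slope $\xi$ and mean energy $\xi\cdot B\xi$ per square.

By minimality, the integrable field $J_e=F_e/W_e$ is divergence free and satisfies $\EE\sum_eJ_e\,e=B\xi$. So $J$ consists of the increments across the edges of a function on the triangles. Its mean slope is $B\xi$ turned by a right angle. With optimal edge values, its mean energy \eqref{tpfa} per square is $\EE\sum_eW_eJ_e^2=\xi\cdot B\xi$.

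Fix $R\in\mathcal R$, and let $\nu$ be the unit normal of its long sides. Choosing $\xi$ suitably, we get two functions with mean slope $\nu$ and integrable stationary increments. One has mean energy at most $\lambda_{\max}(B)$ for the form in \eqref{dual}. The other has mean energy at most $1/\lambda_{\min}(B)$ for the form \eqref{tpfa}. We place triangle values at barycenters and edge values at midpoints.

Let $g$ be either function, and put $g_n(x)=g(nx)/n$. By the ergodic theorem, the difference quotients of $g_n$ between corresponding points of neighboring squares converge weakly in $L^1(R)$ to the components of $\nu$. By Rellich's theorem there are constants $c_n$ such that $g_n-c_n-\nu\cdot x\to0$ in mean over the points in $R$.

Truncate $g_n-c_n$ between the barriers $\nu\cdot x\pm\operatorname{dist}(x,\partial R)$. The result equals $\nu\cdot x$ on $\partial R$, and the fraction of truncated points tends to zero. An increment changes only if one of its ends is truncated. Its absolute value is then at most the larger of its old absolute value and $C/n$.

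The conductances $2\alpha_\tau$ and $1/(2\alpha_\tau)$ are stationary and integrable. By the ergodic theorem, applied to their tails, their sum over a vanishing fraction of the links is $o(n^2)$. So the truncation adds only $o(1)$ to the energy, whose limit before truncation is $3b^2$ times the mean energy. After division by $b$ and addition of a constant, the truncated function is admissible for $k_\perp(R)$ or in \eqref{dual}. Thus
\[
\limsup k_\perp(R)\le3/\lambda_{\min}(B),\qquad\limsup1/k_\parallel(R)\le3\lambda_{\max}(B).
\]
There are finitely many $R$, so Theorem \ref{up} gives the first claim.

In case (a), the linear map $(1,0)\mapsto(0,1)\mapsto(-1,-1)$ has order three and preserves the mesh and the law. Hence $\xi\cdot B\xi$ is a multiple of $\xi_1^2+\xi_2^2+(\xi_1+\xi_2)^2$, whose eigenvalue ratio is $3$.

In case (b), define $B'$ by omitting the diagonal edge from \eqref{hom}. By symmetry, $B'$ is a multiple of the identity. Let $\Sigma$ be the sum of the squared increments along the four sides of a square. The horizontal and vertical terms in \eqref{hom} have total mean $\EE\,\Sigma/(2\alpha)$, and the diagonal term is at most $\Sigma/\alpha$. So $B'\le B\le3B'$.
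\end{proof}

\subsection{Three dimensions}\label{s3d}

Let $\Omega\subset\mathbb R^3$ be a Lipschitz polyhedron, on which the constants may now depend. Replace triangles, edges and discs by tetrahedra, faces and balls. Then $a_h(u,u)\approx hE(u)$, and \eqref{split} and Lemmas \ref{filter} and \ref{dec} hold with the same proofs. The scale invariant indicators are
\[
\hat\pi=\frac h\ell\max_K\pi_K,\qquad\hat\gamma=\frac hH\max_K\gamma_K .
\]
For the linear basis, $\hat\gamma\lesssim\max_K\langle\alpha\rangle_K$.

\begin{thm}\label{three}
If $d=3$, $\alpha\ge1$ and \eqref{overlap} holds, then
\[
\kappa(T)\lesssim\big(1+\log(\ell/h)\big)\big(1+\hat\pi H/\ell+\hat\gamma\big).
\]
If $\ell=H$, the term with $\hat\pi$ can be omitted.
\end{thm}
\begin{proof}
Let $v$ be as in Lemma \ref{filter}. Let $B^*$ be the ball of radius $3\ell$ about $z$. Put $g_\tau=E_\tau(v)^{1/2}$ and $\mathcal E=\sum g_\tau^2$, summed over the elements meeting $B^*$. By Lemma \ref{dec} and the proof of Theorem \ref{main}, it suffices to show that
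\begin{equation}\label{loew}
(\osc_zv)^2\lesssim\frac h\ell\big(1+\log(\ell/h)\big)\mathcal E .
\end{equation}

Let $\bar v$ be the elementwise mean of $v$, extended by zero, and let $\mu$ be its mean on $B^*$. All conductances are at least one, so the jump of $\bar v$ across a face is $\lesssim g_{\tau_+}+g_{\tau_-}$. We use the potential estimate
\[
|\bar v(x)-\mu|\lesssim\int_{B^*}|x-y|^{-2}\,d|D\bar v|(y)\quad\text{for almost every }x\in B^*,
\]
which follows from \cite[Lemma 7.16]{GT} by smoothing. Averaging it over an element gives, for every node $x$ in $B_z$,
\begin{equation}\label{riesz}
|v(x)-\mu|\lesssim\sum_\tau g_\tau\big(1+|x-x_\tau|/h\big)^{-2},
\end{equation}
where $x_\tau$ is the barycenter of $\tau$.

Let $M_+$ be the maximum of $v$ on the nodes of $S_z$. By Lemma \ref{filter}(iii), a path with $v\ge M_+$ starts in $S_z$ and either leaves $B_z$ or first reaches $o$.

In the first case the path contains $m\approx\ell/h$ nodes $x_j$ in $B_z$ with $|x_j-x_k|\gtrsim h|j-k|$. Comparison with an integral over $\mathbb R^3$ gives
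\[
\sum_\tau\big(1+|x_j-x_\tau|/h\big)^{-2}\big(1+|x_k-x_\tau|/h\big)^{-2}\lesssim(1+|j-k|)^{-1}.
\]
Averaging \eqref{riesz} over $j$ and applying the Cauchy--Schwarz inequality, we obtain
\[
M_+-\mu\lesssim\Big(\frac{\mathcal E}{m^2}\sum_{j,k}\frac1{1+|j-k|}\Big)^{1/2}\lesssim\Big(\frac{1+\log m}m\,\mathcal E\Big)^{1/2}.
\]

In the second case $M_+\le0$, and $\partial\Omega$ comes within $2\ell$ of $z$. Then $\bar v$ vanishes on a fixed fraction of $B^*$. The $L^1$ Poincar\'e inequality gives
\[
M_+-\mu\le|\mu|\lesssim\ell^{-2}h^2\sum_\tau g_\tau\lesssim(h\mathcal E/\ell)^{1/2}.
\]
The minimum of $v$ is treated in the same way, which proves \eqref{loew}.
\end{proof}

\section{Examples}

The examples are analytical. We use uniform meshes on the unit square or cube. In the first three, $\ell=H$, the $\Omega_i$ are the coarse squares or cubes, and $H$ is below a fixed constant. The following observation applies to arbitrary coarse spaces.

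\begin{lem}\label{low}
Let $G_1,\dots,G_J$ be disjoint unions of fine elements, each meeting boundedly many $\Omega_i'$, with $J>\dim V_0$. Suppose that
\[
\mu\langle u_i\rangle_{G_j}^2\le E_{G_j}(u_i)\quad\text{for all }u_i\in V_i,\ i\ge1 .
\]
Suppose also that there are $f_j\in V^h$ with $\langle f_j\rangle_{G_k}=\delta_{jk}$ and $E(\sum c_jf_j)\le\varepsilon|c|^2$ for all $c\in\mathbb R^J$. Then $\kappa(T)\gtrsim\mu/\varepsilon$.
\end{lem}
\begin{proof}
Choose $c\ne0$ orthogonal to all vectors $(\langle u_0\rangle_{G_j})_j$ with $u_0\in V_0$, and put $u=\sum c_jf_j$. Every splitting of $u$ satisfies
\[
|c|^2\le\sum_j\langle u-u_0\rangle_{G_j}^2\lesssim\mu^{-1}\sum_{i\ge1}E(u_i).
\]
Now apply \eqref{split}.
\end{proof}

\begin{exm}[Insulated bricks]
Let $d=2$, $\Lambda\ge1$ and $q\ge1$. Take $m\approx q$, and let $h$ be small compared with $H/m$. Pack $\Omega$ with tiles of height $\approx H/m$ and length $L\approx H$, where $L$ is at least twice the diameter of every $\Omega_i'$. Let $\alpha=mh/(H\Lambda)$ on the outermost layer of fine squares of each tile, and $\alpha=1$ elsewhere.

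On sets of size $H$, the mean of $\alpha$ is $\lesssim1$ and the mean of $1/\alpha$ is $\lesssim\Lambda$. Corollary \ref{cor}(iii) gives $\kappa(T)\lesssim\Lambda$ for the linear basis, although the contrast tends to infinity as $h\to0$. Linear test functions in \eqref{tpfa} and \eqref{dual} also give $\Theta\lesssim\Lambda$.

Let $G_j$ be the part of tile $j$ inside its outer layer. There are $\approx mH^{-2}$ tiles, and we choose $m$ so that their number exceeds $qH^{-2}$. Let $f_j\in S^h$ equal $1$ on $G_j$ and $0$ outside the tile. Then Lemma \ref{low} holds with $\varepsilon\approx m/\Lambda$. Each $u_i$ vanishes on one end column of $G_j$, so summing along the rows gives $\mu\approx1/m$. Hence
\[
\kappa(T)\gtrsim\Lambda/q^2\quad\text{for every coarse space of dimension at most }qH^{-2}.
\]
So Theorem \ref{main} and Corollary \ref{cor}(iii) are sharp in their dependence on the coefficient. The same holds for Theorem \ref{up} with fixed $\eta$.
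\end{exm}

\begin{exm}[Wires]\label{wires}
Let $d=3$, fix $q\ge1$, and take $m\approx\sqrt q$. Let the $G_j$ be parallel rows of fine cubes of length $L$ as above, at distance $\gtrsim H/m$ from each other and from $\partial\Omega$. We choose $m$ so that there are more than $qH^{-3}$ of them. Put $\alpha=(H/(mh))^2$ on the $G_j$, and $\alpha=1$ elsewhere. Then $\langle\alpha\rangle_K\lesssim1$, and Theorem \ref{three} gives $\kappa(T)\lesssim\log(H/h)$ for the linear basis.

Let $f_j\in S^h$ interpolate a function that equals $1$ on $G_j$ and decays logarithmically with the distance from $G_j$, reaching zero at a distance $\approx H/m$. The supports can be taken disjoint. Then
\[
\varepsilon\approx\frac H{h\log(H/(mh))}.
\]
Each $G_j$ is a chain of $\approx H/h$ cubes, and each $u_i$ vanishes at one of its ends. So $\mu\approx H/(m^2h)$. For small $h/H$, Lemma \ref{low} gives
\[
\kappa(T)\gtrsim q^{-1}\log(H/h)\quad\text{for every coarse space of dimension at most }qH^{-3}.
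\]
\end{exm}

\begin{exm}[Checkerboard]
Let $d=2$, and let $\alpha$ alternate between $1$ and $\Lambda\ge1$ on the fine squares, with at least two squares along each side of a block. All interior horizontal and vertical edges have $W_e\le2$. Test functions that are constant on the squares give $k_\perp\lesssim1$, and $\alpha\ge1$ gives $k_\parallel\gtrsim1$. So the basis \eqref{basis} yields $\kappa(T)\lesssim\eta$ for every $\Lambda$.

In contrast, suppose that the functions of $V_0$ are continuous inside each $K$, as in \cite{MBRX}. The diagonals of the $\Lambda$-squares form $\approx1/h$ straight lines. Let $\|u\|_*^2$ be $h^2$ times the sum of $u^2$ over the nodes on these diagonals, taken in the upper triangles.

Along one line, $u_0\in V_0$ changes across $O(1/h)$ links of conductance $\Lambda$. It can jump only at the $O(1/H)$ crossings of coarse edges. Each jump, and the value at the boundary, is controlled by boundedly many nearby links of conductance at least one. The Cauchy--Schwarz inequality on each line gives
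\[
\|u_0\|_*^2\lesssim(1/\Lambda+h/H)E(u_0).
\]
For the local spaces, the same argument along rows gives $\|u_i\|_*^2\lesssim H^2E(u_i)$. Hence $\|u\|_*^2\lesssim(1/\Lambda+h/H+H^2)\cN(u)$ for all $u$.

Let $u$ sample a fixed smooth bump function, be constant on each square, and vanish near $\partial\Omega$. Then $\|u\|_*\approx1$ and $E(u)\lesssim\eta$, so
\[
\kappa(T)\gtrsim\eta^{-1}\min(\Lambda,\,H/h,\,H^{-2}).
\]
Continuous functions couple the $\Lambda$-squares through their corners, while the harmonic weights do not. Continuity inside the coarse elements can therefore cost a factor equal to the contrast.
\end{exm}

\begin{exm}[Gaussian random field]
Let $\log\alpha$ be a stationary isotropic Gaussian field of variance $s^2$, whose covariance tends to zero at infinity. Sample it at the centers of the unit squares and scale as in Theorem \ref{rand}. The field is ergodic and satisfies (b). For the linear basis, Corollary \ref{cor}(iii) and the ergodic theorem give, almost surely,
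\[
\limsup_{h\to0}\kappa(T)\lesssim\frac H\ell\,\EE\alpha\,\EE\alpha^{-1}=\frac H\ell\,e^{s^2}.
\]
For the basis \eqref{basis}, Theorem \ref{rand} gives $\limsup_{h\to0}\kappa(T)\lesssim\eta H/\ell$, for every $s$ and every such covariance. In both cases the contrast is unbounded as $h\to0$ if $s>0$. How small $h$ must be depends on the law and on $\ell$, and we do not quantify this.
\end{exm}

\section{Conclusions}

On simply connected polygons, the overlapping method is controlled by energies alone: those of the coarse basis and of a partition of unity in the medium $\alpha$, and that of a cutoff function in the medium $1/\alpha$. With generous overlap the partition of unity drops out. On uniform meshes, a basis obtained from block flow problems replaces the contrast of $\alpha$ by that of the upscaled conductances. In three dimensions, for $\alpha\ge1$, the corresponding estimate loses a logarithm that cannot be avoided. We have not treated the nonoverlapping method of \cite{MBRX}, and a rate in Theorem \ref{rand} remains to be found.

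\end{document}
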